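# A one-variation proof that total variation level sets solve binary MRF models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $J:\mathbb R^N\to[0,+\infty]$ be convex, positively one-homogeneous and subject to the co-area formula. A theorem of Chambolle states that thresholding the minimizer of the associated Rudin–Osher–Fatemi energy gives the smallest and the largest solution of a binary problem, at every level. We prove this by testing the minimizer against a single competitor, without a comparison principle, duality or subdifferential calculus. With one modification, the proof also works in $L^2(\Omega)$, for $\Omega$ bounded and $J$ lower semicontinuous.

## 1 Introduction

This note concerns the link between the binary problems

$$\min_{\theta\in\{0,1\}^N}\ \lambda\sum_{i<j}\alpha_{i,j}|\theta_i-\theta_j|+\sum_i(s-G_i)\theta_i\,,\qquad s\in\mathbb R, \tag{1}$$

and the denoising problem

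$$\min_{w\in\mathbb R^N}\ \lambda\sum_{i<j}\alpha_{i,j}|w_i-w_j|+\frac12\sum_i(w_i-G_i)^2 . \tag{2}$$

The vector $G$ is the observed image, $\lambda>0$, and the weights $\alpha_{i,j}$ are nonnegative. Problem (1) is the binary Markov random field (MRF) model that Greig, Porteous and Seheult [9] reduced to a minimum cut. Problem (2) is a discrete form of the model of Rudin, Osher and Fatemi (ROF) [10].

The main result of Chambolle [4, Proposition 2.7] says that if $w$ solves (2), then $\{w>s\}$ and $\{w\ge s\}$ are the extreme solutions of (1). It holds for every convex, lower semicontinuous, one-homogeneous regularizer satisfying the co-area formula. Darbon and Sigelle [7] obtained closely related results independently (see also [5]), and Fujishige's theorem on the minimum-norm base [8] is a dual counterpart. The proofs we know either order the binary solutions and assemble $w$ from them, or show that a dual variable is tight on the level sets of $w$.

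We use neither construction. Let $\theta$ be the characteristic function of one of the two level sets, and let $v$ be any candidate for the binary problem or its relaxation. We remove from $w$ a thin layer of shape $\theta$ and add one of shape $v$:

$$z=w-\varepsilon\theta+\varepsilon v .$$

To first order in $\varepsilon$, the fact that $z$ does no better than $w$ gives all the assertions of the theorem at once.

Section 2 contains the statement and its complete proof, in the generality of [4]. Section 3 treats $L^2(\Omega)$, a case announced in [4] without details. Section 4 compares the argument with earlier ones.

Shifting a minimizer on a level set is an old device, familiar from isotonic regression [2]. Zhang [12, Lemma A.2] recently used it for total variation on a grid, lowering the minimizer on a subset of a threshold set and counting boundary edges. Our contribution is only the proof through the competitor $z$. The theorem itself is not new.

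## 2 The discrete framework

### 2.1 The regularizer

Let $X=\mathbb R^N$, with Euclidean scalar product $(\cdot,\cdot)$. Real numbers are identified with constant vectors. For $u\in X$ and $t\in\mathbb R$ we write

$$u^t=\chi_{\{u>t\}},\qquad \overline u^{\,t}=\chi_{\{u\ge t\}} .$$

We fix a convex function $J:X\to[0,+\infty]$ with $J(0)=0$ and $J(cu)=cJ(u)$ for $c>0$, which satisfies the co-area formula

$$J(u)=\int_{-\infty}^{+\infty}J(u^t)\,dt . \tag{3}$$

The interaction term in (1) and (2) is an example. We do not require $J$ to be even or finite. Convexity and homogeneity give $J(u+cv)\le J(u)+cJ(v)$ for $c>0$.

### 2.2 The three problems

Fix $G\in X$ and $\lambda>0$, and set

$$E_s(v)=\lambda J(v)+(s-G,v).$$

As in [4], $(P_s)$ is the problem of minimizing $E_s$ over $\{0,1\}^N$, and $(P_s')$ that of minimizing it over $[0,1]^N$. The abstract ROF problem is

$$\min_{w\in X}\ \lambda J(w)+\frac12\|w-G\|^2 . \tag{4}$$

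If $J$ is lower semicontinuous, as assumed in [4], then (4) has exactly one solution, by coercivity and strict convexity. Lower semicontinuity plays no other role in this section. Any solution has $J(w)<\infty$, since the energy is finite at $0$.

### 2.3 Thresholding the ROF solution

**Proposition 2.1.** *Let $w$ solve (4) and let $s\in\mathbb R$. Then $w^s$ and $\overline w^{\,s}$ solve both $(P_s)$ and $(P'_s)$, and every solution $v$ of either problem satisfies $w^s\le v\le\overline w^{\,s}$. In particular, each problem has a unique solution unless $s$ is one of the finitely many values of $w$.*

*Proof.* Let $\theta$ be $w^s$ or $\overline w^{\,s}$. Put $a=s$ in the first case and $a=s-\varepsilon$ in the second. Since $w$ takes finitely many values, for all small $\varepsilon>0$ we have

$$w_i\le a\ \text{ where }\theta_i=0,\qquad w_i\ge a+\varepsilon\ \text{ where }\theta_i=1 .$$

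Thus $w^t=\theta$ for $a\le t<a+\varepsilon$. Subtracting $\varepsilon\theta$ from $w$ closes this gap: $(w-\varepsilon\theta)^t$ equals $w^t$ for $t<a$, and $w^{t+\varepsilon}$ for $t\ge a$. By (3),

$$J(w)=J(w-\varepsilon\theta)+\varepsilon J(\theta), \tag{5}$$

and in particular all three terms are finite.

Let $v\in[0,1]^N$ and $z=w-\varepsilon\theta+\varepsilon v$. By (5),

$$J(z)\le J(w-\varepsilon\theta)+\varepsilon J(v)=J(w)+\varepsilon\big(J(v)-J(\theta)\big).$$

Comparing $z$ with the minimizer $w$ in (4) and dividing by $\varepsilon$, we get

$$0\le\lambda\big(J(v)-J(\theta)\big)+(w-G,v-\theta)+\frac\varepsilon2\|v-\theta\|^2 . \tag{6}$$

Let $\varepsilon\to0$ and add $(s-w,v-\theta)$ to both sides. This gives

$$E_s(v)-E_s(\theta)\ \ge\ (s-w,v-\theta)\ =\ \sum_{i=1}^N|w_i-s|\,|v_i-\theta_i| . \tag{7}$$

The equality holds because $\theta_i=1\ge v_i$ where $w_i>s$, and $\theta_i=0\le v_i$ where $w_i<s$.

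By (7), the binary vector $\theta$ solves $(P'_s)$, hence also $(P_s)$. If $v$ solves either problem, the left side of (7) vanishes, so $v_i=\theta_i$ whenever $w_i\ne s$. This says exactly that $w^s\le v\le\overline w^{\,s}$. The two bounds coincide when $s$ is not a value of $w$. $\square$

**Remark 2.2.** The ordering of the binary solutions, from which the proof in [4] starts, is now a consequence. If $s>s'$, and $v,v'$ solve $(P'_s)$ and $(P'_{s'})$, then

$$v\le\overline w^{\,s}\le w^{s'}\le v'.$$

One also recovers $w$ from any choice of solutions $\theta(s)$ of $(P_s)$, through $w_i=\sup\{s:\theta_i(s)=1\}$.

**Remark 2.3.** Inequality (7) also controls approximate solutions. If $v\in[0,1]^N$ and $E_s(v)\le\min_{[0,1]^N}E_s+\delta$, then $\sum_i|w_i-s|\,|v_i-w^s_i|\le\delta$.

## 3 The continuous framework

Let $\Omega\subset\mathbb R^d$ be open and bounded, $X=L^2(\Omega)$ and $G\in X$. We assume that $J:X\to[0,+\infty]$ is lower semicontinuous and has the properties listed in Section 2.1. The total variation is an example. Problems $(P_s)$ and $(P'_s)$ are now posed over measurable functions with values in $\{0,1\}$ and $[0,1]$, and all relations between functions hold almost everywhere.

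The values of $w$ need no longer leave a gap next to $s$. We therefore remove the part of $w$ lying between two nearby heights, using a truncation that goes back at least to Bombieri, De Giorgi and Giusti [3].

**Proposition 3.1.** *Under these assumptions, let $w$ solve (4) and let $s\in\mathbb R$. Then $w^s$ and $\overline w^{\,s}$ solve both $(P_s)$ and $(P'_s)$, and every solution $v$ of either problem satisfies $w^s\le v\le\overline w^{\,s}$. The solution is unique when $|\{w=s\}|=0$, hence for all but countably many $s$.*

*Proof.* Define $\theta$ and $a$ as before, and for $\varepsilon>0$ let

$$\theta_\varepsilon=\min\{1,(w-a)^+/\varepsilon\}.$$

For $0\le t<1$ we have $(\theta_\varepsilon)^t=w^{a+\varepsilon t}$. For other $t$, the function $(\theta_\varepsilon)^t$ is the constant $0$ or $1$, and $J(1)=0$ by (3) applied to $u=0$. Hence

$$\varepsilon J(\theta_\varepsilon)=\int_a^{a+\varepsilon}J(w^t)\,dt .$$

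The function $w-\varepsilon\theta_\varepsilon$ equals $w$ where $w\le a$, equals $a$ where $a\le w\le a+\varepsilon$, and equals $w-\varepsilon$ elsewhere. So again $(w-\varepsilon\theta_\varepsilon)^t$ is $w^t$ for $t<a$ and $w^{t+\varepsilon}$ for $t\ge a$. Therefore (5), and with it (6), holds with $\theta_\varepsilon$ in place of $\theta$.

As $\varepsilon\to0$, $\theta_\varepsilon\to\theta$ pointwise, and in $L^2(\Omega)$ by dominated convergence. By lower semicontinuity, for every measurable $v$ with $0\le v\le1$,

$$\lambda J(\theta)\le\lambda J(v)+(w-G,v-\theta).$$

The choice $v=0$ shows that $J(\theta)<\infty$. Adding $(s-w,v-\theta)$ gives (7), with an integral in place of the sum, and we conclude as in Proposition 2.1. Finally, at most countably many of the disjoint sets $\{w=s\}$ have positive measure. $\square$

## 4 Comparison with earlier proofs

**By comparison of solutions.** The proof in [4] derives submodularity from (3), and from it a comparison principle for the binary problems. It then builds a function out of their solutions and handles the exceptional levels by a limit. An integration over all levels identifies that function with the solution of (4). None of these steps occurs in Section 2.

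**By polyhedral duality.** When $J$ is finite, it is the Lovász extension of a submodular function, and $(G-w)/\lambda$ is the projection of $G/\lambda$ onto the base polytope. The theorem then belongs to the theory of [8], for which see Bach [1]. That route rests on a description of the polytope, by the greedy algorithm or by exchange arguments. Here no polytope is needed, and $J$ may take the value $+\infty$.

**By a subgradient.** This is the shortest earlier route we know, and the closest to ours. It has four steps.

1. The Euler–Lagrange equation gives $p=(G-w)/\lambda\in\partial J(w)$.
2. Homogeneity gives $(p,u)\le J(u)$ for all $u$, with equality at $u=w$.
3. Both sides of that equality are decomposed over the levels of $w$, which forces $(p,w^t)=J(w^t)$ for almost every $t$. This is extended to all levels, immediately in finite dimension and by semicontinuity otherwise.
4. One writes $E_s(v)=\lambda\big(J(v)-(p,v)\big)+(s-w,v)$ and minimizes the two terms separately.

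Steps 2 and 3 are carried out for the total variation in the plane in [6, Section 2.3 and Proposition 3].

Our proof keeps the sign observation behind step 4, and (7) can also be extracted from that route. The saving is that steps 1–3 are replaced by the single test (6). This removes the optimality condition for a nonsmooth sum, the description of $\partial J$, and the decomposition of the linear term over all levels. The co-area formula enters only through (5), an instance of the comonotonic additivity of Choquet integrals [11] which we verified directly.

## 5 Conclusion

For a convex, one-homogeneous regularizer satisfying the co-area formula, the thresholding theorem of [4] follows from identity (5) and one variation of the ROF minimizer. The resulting inequality (7) gives the optimality of both level sets, the exactness of the relaxation, the bounds on all other solutions, and generic uniqueness.
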